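# Improved FPT Approximation for Capacitated Clustering under $L_p$ Norms of the Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of splitting $n$ points of a metric space into $k$ clusters of at most $U$ points each, with distinct centers, so that the $L_p$ norm of the cluster radii is minimized. Jaiswal, Kumar and Yadav gave a randomized fixed-parameter tractable (FPT) algorithm with ratio $(2^{2p-1}+1)^{1/p}+\varepsilon$, and Filtser and Gadekar obtained $3+\varepsilon$. Feng et al. recently reached the optimal ratio $2$ for $p=1$.

We improve the known ratio for every fixed $1<p<\infty$. Our algorithm is deterministic and runs in time $2^{O(k\log k)}\mathrm{poly}(n)$ for fixed $p$ and $\varepsilon$. Its ratio is at most $2\cdot(3/2)^{1/p}+\varepsilon$, and it is below $2.29$ for $p=2$. For the sum of the $p$-th powers of the radii, this determines the best FPT ratio up to a factor of $3/2$, where the previous gap was exponential in $p$.

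For $p=1$ and fixed $\varepsilon$ we obtain ratio $2+\varepsilon$ with the same dependence on $k$, compared with $2^{O(k^4\log k)}$ for the known $2$-approximation. This algorithm also improves the ratio for the capacitated sum of diameters from $4+\varepsilon$ to $2+\varepsilon$, which is tight.

## 1 Introduction

In center-based clustering we choose $k$ centers in a metric space and assign every point to one of them. The radius of a cluster is the largest distance from its center to one of its points. Minimizing the largest radius is the $k$-center problem, and minimizing their total is the sum of radii problem. The $L_p$ norms of the radii interpolate between the two. We consider these objectives under *uniform hard capacities*: a center serves at most $U$ points, and a point hosts at most one center. We look for algorithms with running time $f(k)\cdot\mathrm{poly}(n)$.

For the sum of radii, Inamdar and Varadarajan [13] gave an FPT $28$-approximation. The ratio was lowered to $4+\varepsilon$ by Bandyapadhyay, Lochet and Saurabh [2], and to $3+\varepsilon$ by Jaiswal, Kumar and Yadav [14], whose algorithm takes expected time $2^{O(k\log(k/\varepsilon))}\mathrm{poly}(n)$. Feng, Li, Fan, Huang and Feng [9] obtained ratio $2$ in time $2^{O(k^4\log k)}\mathrm{poly}(n)$ and ratio $2.294$ in time $2^{O(k^2)}\mathrm{poly}(n)$. They also showed that any constant ratio below $2$ is W[1]-hard to achieve.

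Less is known for $p>1$. The algorithm of [14] has ratio $(2^{2p-1}+1)^{1/p}+\varepsilon$, and Filtser and Gadekar [10] achieve $3+\varepsilon$ for every monotone symmetric norm. To our knowledge, the smaller of these two is the best published bound. In particular, no ratio below $3$ was known for any $2\le p<\infty$.

Our main result improves both bounds for every $1<p<\infty$. Our second result shows that for $p=1$, a ratio arbitrarily close to the optimal one can be had with the dependence on $k$ of [14].

### 1.1 Our Results and Techniques

As in [2, 13, 14], we separate the optimal clusters with many points from the rest. A point of a large cluster is easy to find, and a ball of twice the optimal radius around it serves that cluster. The difficulty lies with small clusters hidden inside these balls. In [14], a hidden cluster of radius $r'$ is absorbed by stretching a ball from radius $2r$ to $2r+2r'$, which is expensive when $p$ is large.

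We instead cover the *centers* of the hidden clusters, using balls that cost about as much as the *undoubled* balls of the clusters already located. A ball of radius $r$ that contains a hidden center needs to grow only to $r+r'$. The hidden centers are unknown, but a reweighting argument produces either a short list of covers, one of which contains them all, or a short list of points, one of which locates a new cluster. To run this argument efficiently, we cut the located clusters into pieces of constant size at negligible cost.

The resulting ratio is
$$\alpha_p:=\max\Big\{\big((2x)^p+(x+y)^p\big)^{1/p}\ :\ x,y\ge0,\ x^p+y^p=1\Big\}.$$

**Theorem 1.** *For every fixed $1\le p<\infty$ and $\varepsilon>0$, there is a deterministic $(\alpha_p+\varepsilon)$-approximation algorithm for the $L_p$ norm of the radii under uniform hard capacities. Its running time is $2^{O(k\log(k/\varepsilon))}\cdot n^{O_{p,\varepsilon}(1)}$.*

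By convexity, $\alpha_p^p\le 2^p+2^{p-1}$, so $\alpha_p\le2\cdot(3/2)^{1/p}$. For $p>1$, put $t=2^{p-1}>1$. Then $3t<3^p$ and $3t<2t^2+1=2^{2p-1}+1$, so $\alpha_p$ is strictly below both earlier bounds. We have $\alpha_2=\sqrt{3+\sqrt5}$. The values below are rounded up and omit $\varepsilon$.

| $p$ | $1.5$ | $2$ | $3$ | $10$ | $p\to\infty$ |
|---|---|---|---|---|---|
| Previous [10, 14] | 2.93 | 3 | 3 | 3 | 3 |
| Theorem 1 | 2.47 | 2.29 | 2.17 | 2.05 | 2 |

The lower bound of $2$ applies to every fixed $p$. In the hard instances of [9, Section 3], each of the $k$ clusters of any solution has radius $1$ or $2$. For every fixed $\delta>0$, it is W[1]-hard to decide whether $k-1$ clusters can have radius $1$ or fewer than $\delta k$ can. The $p$-th power of the optimum is at most $k-1+2^p$ in the first case and at least $(1-\delta)2^pk$ in the second. Hence, unless FPT $=$ W[1], the FPT approximation threshold for the sum of $p$-th powers lies between $2^p$ and $\frac32\cdot2^p$.

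For $p=1$ we use a different method. We first confine every small cluster, or a substitute for it, to a known region of comparable radius. Where the regions are crowded, a few cheap balls cover them. Elsewhere their intersection graph has separators of constant size, and dynamic programming handles the capacities exactly.

This method competes with a stronger benchmark. Let $\mathsf{DIAM}$ be the least sum of diameters of a partition of the points into at most $k$ parts of size at most $U$.

**Theorem 2.** *For every $\varepsilon\in(0,1]$, a deterministic algorithm finds, in time $2^{O((k/\varepsilon)\log k)}\cdot n^{O(1/\varepsilon^4)}$, a feasible solution whose sum of radii is at most $(1+\varepsilon)\mathsf{DIAM}$. It is therefore a $(2+2\varepsilon)$-approximation both for the sum of radii and for the sum of diameters.*

Both consequences hold because a cluster's diameter is at most twice its radius. For diameters the previous ratio was $4+\varepsilon$ [10], and we observe in Section 4 that $2$ is best possible.

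These results have two limitations. We do not close the gap between $2$ and $\alpha_p$, and $\alpha_p$ tends to $3$ as $p\to1$. Also, the degree of our polynomials depends on the constants $p$ and $\varepsilon$, which is not the case in [9, 10, 14].

### 1.2 Preliminaries

An instance is a metric space $(P,d)$ on $n$ points, together with integers $k\ge2$ and $U$ such that $n\le kU$. We may assume $U\le n$ and $k<n$. A solution opens at most $k$ distinct centers in $P$ and assigns each point to a center, with at most $U$ points per center.

Write $B(x,r)=\{q\in P:d(x,q)\le r\}$ and $r(I)=\sum_{i\in I}r_i$. Given balls with distinct centers, a maximum flow decides whether they admit a feasible assignment. Arithmetic on distances has unit cost.

To *guess* means to branch over all possibilities. Our algorithms discard branches that fail and return the cheapest feasible solution found. Each analysis fixes a reference partition $C_1^\star,\dots,C_k^\star$ and follows one branch. By guessing the number of parts, we assume that none is empty.

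Let $r_j^\star$ denote the radius of $C_j^\star$ in Section 2, and its diameter in Section 3. We guess $\Delta=\max_jr_j^\star$, and then guess each $r_j^\star$ rounded up to a positive multiple of $\varepsilon\Delta/k$. With $(k/\varepsilon)^{O(k)}n^2$ branches we may thus assume that we know numbers $r_j>0$ with
$$r_j\ge r_j^\star\quad\text{and}\quad\|r\|_p\le(1+\varepsilon)\|r^\star\|_p.\tag{1}$$

Call $C_j^\star$ *large* if $|C_j^\star|>U/k$, and *small* otherwise. We guess the set $L$ of large indices and let $S=[k]\setminus L$. A large cluster has more than $n/k^2$ points. **The small clusters together have at most $U$ points.**

The following standard use of pairwise independence replaces random sampling.

**Lemma 1.** *For $m\le k$, one can compute a list of $k^{O(k)}n^2$ tuples in $P^m$ that meets $X_1\times\dots\times X_m$ whenever all the sets $X_i\subseteq P$ have size at least $n/(2k^2)$.*

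*Proof.* Identify $P$ with a subset of $\mathbb Z_N$ for a prime $N\in[n,2n]$. If $N\le8k^3$, list all tuples.

Otherwise, for random $a,b\in\mathbb Z_N$, the elements $a+bt$ with $t=1,\dots,8k^3$ are uniform and pairwise independent. Each $X_i$ has density at least $1/(4k^2)$, so by Chebyshev's inequality they miss $X_i$ with probability at most $1/(2k)$. Hence the sequence of some pair $(a,b)$ meets every $X_i$. For every pair, list all $m$-tuples of points in its sequence. ∎

### 1.3 Related Work

Without capacities, Charikar and Panigrahy [6] gave the first constant approximation for the sum of radii, and Gibson et al. [11] gave a quasi-polynomial approximation scheme. Bandyapadhyay and Varadarajan [3] treated sums of powers of the radii using $(1+\varepsilon)k$ balls.

Grandoni, Gupta and Yadav [12] gave an FPT approximation scheme for the uncapacitated sum, in which the exponent of $n$ also depends on $\varepsilon$. They cover a region of high optimal cost by one ball, and enumerate a constant number of optimal balls elsewhere. Both of our algorithms use this principle.

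For non-uniform capacities, the ratio $4+\sqrt{13}+\varepsilon$ of [14] for the sum was improved to $3+2\sqrt2+\varepsilon$ in [10], to $5+\varepsilon$ in [8], and to the optimal $3$ in [9].

Section 2 proves Theorem 1, and Section 3 proves Theorem 2. The two sections are independent. Section 4 gives the lower bound for diameters.

## 2 The $L_p$ Norm of the Radii

Fix $p\ge1$, $\varepsilon\in(0,1]$ and an optimal solution with clusters $C_j^\star$ and centers $c_j^\star$. If $n<2k^3$, we try all centers and radii in time $k^{O(k)}$. So assume $n\ge2k^3$. Let
$$B_j^\star=B(c_j^\star,r_j),\qquad B_j^+=B(c_j^\star,(1+\varepsilon)r_j),\qquad \mu(I)=\sum_{i\in I}r_i^p.$$

An *anchor* for $j$ is a point $a_j\in B_j^+$. Its *zone* is $Z_j=B(a_j,4r_j)$, which contains $B_j^+$. The algorithm grows a set $F$ of anchored indices. Two indices of $F$ are *adjacent* if their zones intersect and their radii are within a factor $\Lambda=8/\varepsilon$ of each other.

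### 2.1 Algorithm Description

We use two subroutines, which are analysed in Section 2.2. The first cuts $F$ into small pieces.

**Lemma 2.** *There is a constant $b=b(p,\varepsilon)$ such that, in polynomial time, we can partition $F$ into a set $F_0$ and a collection of* pieces, *and find a family $\mathcal D$ of at most $k$ balls, with the following properties.*

1. *Each piece has at most $b$ indices, and indices in different pieces are not adjacent.*
2. *For each $i\in F_0$, the zone $Z_i$ lies in a ball of $\mathcal D$.*
3. *The $p$-th powers of the radii in $\mathcal D$ sum to at most $\varepsilon^p\mu(F)$.*

The second supplies the choice between a new anchor and a cover.

**Lemma 3.** *Given a family of $N\ge1$ subsets of $P$, we can compute one of the following in time polynomial in $n$ and $N$:*

- *a* hitting set, *that is, $O(k\log 2N)$ points that together meet every member;*
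- *an* avoiding list, *that is, $O(k\log n)$ members such that every set of at most $k$ points is disjoint from one of them.*

Indices enter $F$ only through the following procedure. The guessed index $\pi(j)$ is meant to name a ball $B_i^+$ containing all of $Z_j$, if there is one.

> **Anchor**$(j,q)$: Add $j$ to $F$ and set $a_j=q$. Guess $\pi(j)\in[k]$. If $\pi(j)\notin F$, call **Anchor**$(\pi(j),q)$.

Suppose that the zones cover $P$ and that Lemma 2 has been applied. For a point $q$, let $h(q)$ be an index of smallest radius among those $h\in F$ with $q\in Z_h$. We make a piece $K$ responsible for the points
$$P_K=\Big\{q\in P\setminus\textstyle\bigcup\mathcal D\ :\ \pi(h(q))\in K\Big\}.$$
A *placement* for $K$ is a tuple $x\in P^K$. The set of points it misses is
$$M_K(x)=P_K\setminus\bigcup_{i\in K}B\big(x_i,(1+\varepsilon)r_i\big).$$
A piece has at most $n^b$ placements.

> **Algorithm 1.**
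>
> 1. Set $F=\emptyset$. Guess a tuple $(q_i)_{i\in L}$ from Lemma 1. For each $i\in L$ not yet in $F$, call **Anchor**$(i,q_i)$.
> 2. While some point $q$ lies in no zone, guess $j\notin F$ and call **Anchor**$(j,q)$.
> 3. Apply Lemma 2. For each piece $K$, apply Lemma 3 to the sets $M_K(x)$, $x\in P^K$.
> 4. If some piece returns a hitting set $H$, guess $q\in H$ and $j\notin F$, call **Anchor**$(j,q)$, and return to line 3.
> 5. For each piece, guess a placement from its avoiding list. Let $\mathcal O$ consist of $\mathcal D$ and the balls $B(x_i,(1+\varepsilon)r_i)$ of these placements.
> 6. For each $j\notin F$, guess a ball $O_j\in\mathcal O$. For each ball $O=B(x,s)$ chosen at least once, open $B(x,\ s+\max\{r_j:O_j=O\})$.
> 7. For each $i\in F\cap S$, open $B(a_i,(2+\varepsilon)r_i)$. Among opened balls with the same center, keep only the largest.
> 8. Guess a tuple $(c_i)_{i\in L}$ from Lemma 1 and open the balls $B(c_i,2r_i)$. Check that all centers are distinct, and find an assignment by maximum flow.

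### 2.2 Analysis

We begin with the subroutines. The first uses region growing in the style of Awerbuch [1].

*Proof of Lemma 2.* Let $\delta=(\varepsilon/5)^p$. Repeat the following on the adjacency graph until it is empty.

Choose a remaining index $v$ of largest radius. Let $N_t$ be the set of indices within $t$ steps of $v$ in the remaining graph, and take the least $t\ge0$ with $\mu(N_{t+1})\le(1+\delta)\mu(N_t)$. Put the indices of $N_{t+1}\setminus N_t$ in $F_0$ and their zones in $\mathcal D$.

Anchors of adjacent remaining indices are at distance at most $8r_v$. So all zones of $N_t$ lie in $B(a_v,(8t+4)r_v)$. If $((8t+4)r_v)^p\le\delta\mu(N_t)$, put this ball in $\mathcal D$ and $N_t$ in $F_0$. Otherwise make $N_t$ a piece. In both cases delete $N_{t+1}$.

Property 2, the bound $|\mathcal D|\le k$ and the non-adjacency of pieces hold by construction. One round adds at most $(4^p+1)\delta\mu(N_t)\le\varepsilon^p\mu(N_t)$ to the sum in property 3. The sets $N_t$ of different rounds are disjoint, so property 3 follows.

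If $N_t$ is a piece, the minimality of $t$ gives
$$(1+\delta)^t\,r_v^p\le\mu(N_t)<(8t+4)^p\,r_v^p/\delta.$$
The left side is exponential in $t$ and the right side is polynomial, so $t\le t_0$ for a constant $t_0(p,\varepsilon)$. Every index of $N_t$ has radius at least $\Lambda^{-t_0}r_v$. Therefore $|N_t|\le b:=((8t_0+4)\Lambda^{t_0})^p/\delta$. ∎

The second is the reweighting method of Clarkson [7] and of Brönnimann and Goodrich [4].

*Proof of Lemma 3.* Give every point weight $1$. Repeat the following $T=\lfloor6k\ln n\rfloor+1$ times: select a member that holds at most a $1/(2k)$ fraction of the total weight, and double the weights of its points.

Suppose that at some time no member can be selected. By averaging with the current weights, every nonempty subfamily has a point that lies in more than a $1/(2k)$ fraction of its members. The greedy algorithm then finds a hitting set of size $O(k\log2N)$.

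Otherwise the final total weight is at most $ne^{T/(2k)}$. If a set of at most $k$ points met all $T$ selected members, one of its points would have weight at least $2^{T/k}$. This would give $T(\ln2-\frac12)\le k\ln n$, contrary to the choice of $T$. So the selected members form an avoiding list. ∎

Call a branch *good* if it satisfies the following conditions.

- $\mathcal E_1$: For every $j\in F$, we have $a_j\in B_j^+$.
- $\mathcal E_2$: For every $j\in F$, if $Z_j\subseteq B_i^+$ for some $i\in[k]$, then $\pi(j)$ is such an index. Otherwise $\pi(j)=j$.
- $\mathcal E_3$: In line 6, we have $c_j^\star\in O_j$ for every $j\notin F$.
- $\mathcal E_4$: In line 8, each $c_i$ lies in $C_i^\star$ and is not a center opened in lines 6 and 7.

Zones of very different radii may overlap even though they belong to different pieces. The next lemma shows that the pieces can still be treated separately.

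**Lemma 4.** *Suppose $\mathcal E_1$ and $\mathcal E_2$ hold in line 3. Then the sets $P_K$ partition $P\setminus\bigcup\mathcal D$. For each piece $K$, the placement $x^\star=(c_i^\star)_{i\in K}$ satisfies $M_K(x^\star)\subseteq\bigcup_{j\notin F}C_j^\star$.*

*Proof.* Let $q\notin\bigcup\mathcal D$ and $h=h(q)$. The procedure **Anchor** ensures $\pi(h)\in F$. Either $\pi(h)=h$ or $Z_h\subseteq B^+_{\pi(h)}\subseteq Z_{\pi(h)}$, so $q\in Z_{\pi(h)}$. By property 2 of Lemma 2, $\pi(h)\notin F_0$. Thus $\pi(h)$ belongs to a unique piece $K$, which proves the first statement.

For the second, suppose in addition that $q\in C_i^\star$ with $i\in F$. We show that $q\in B_l^+$ for some $l\in K$, so that $q\notin M_K(x^\star)$.

If $Z_h\subseteq B^+_{\pi(h)}$, take $l=\pi(h)$. Otherwise $\mathcal E_2$ gives $\pi(h)=h\in K$ and $Z_h\not\subseteq B_i^+$. The zone $Z_h$ has diameter at most $8r_h$ and meets $B_i^\star$ at $q$, so $8r_h>\varepsilon r_i$. Since $q\in Z_i$, we also have $r_h\le r_i$ and $i\notin F_0$. Hence $i$ equals $h$ or is adjacent to it. It follows that $i\in K$, and we take $l=i$. ∎

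**Lemma 5.** *Algorithm 1 has a good branch.*

*Proof.* Always guess $\pi$ as $\mathcal E_2$ prescribes. A recursive call **Anchor**$(\pi(j),q)$ then preserves $\mathcal E_1$, because $q\in Z_j\subseteq B^+_{\pi(j)}$. The other calls can also be made to preserve $\mathcal E_1$:

- In line 1, Lemma 1 provides a tuple with $q_i\in C_i^\star$ for all $i\in L$.
- In line 2, the cluster $C_j^\star$ containing $q$ has $j\notin F$, since anchored clusters lie in their zones. We guess this $j$.
- In line 4, the set $H$ meets $M_K(x^\star)$. By Lemma 4 it contains a point $q\in C_j^\star$ with $j\notin F$. We guess this pair.

Every call enlarges $F$, so the branch reaches line 5. There every piece $K$ has an avoiding list. We guess a placement $x$ from it for which $M_K(x)$ is disjoint from $\{c_j^\star:j\notin F\}$.

By Lemma 4, each of these centers lies in a ball of $\mathcal D$ or in some $P_K$. In both cases it lies in a ball of $\mathcal O$, so $\mathcal E_3$ can be met.

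Finally, removing the centers opened so far from a large cluster leaves more than $n/k^2-k\ge n/(2k^2)$ points. Lemma 1 then gives $\mathcal E_4$. ∎

**Lemma 6.** *A good branch returns a feasible solution whose radii have $L_p$ norm at most $(1+2\varepsilon)\alpha_p\|r\|_p$.*

*Proof.* At most one ball is opened per index. The centers are distinct by line 7 and $\mathcal E_4$.

Assign each large cluster $C_i^\star$ to $B(c_i,2r_i)$, which contains it. A small cluster with index in $F$ lies in its ball from line 7, by $\mathcal E_1$. A cluster with index $j\notin F$ is small, since $L\subseteq F$. By $\mathcal E_3$ it lies in the ball opened for $O_j$. We assign the small clusters accordingly. They have at most $U$ points in total, so all capacities are respected.

For the cost, let $X=\mu(F)^{1/p}$ and $Y=\mu([k]\setminus F)^{1/p}$. The radii in lines 7 and 8 have norm at most $(2+\varepsilon)X$. By Lemma 2, the radii in $\mathcal O$ have norm at most
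$$\big((1+\varepsilon)^p+\varepsilon^p\big)^{1/p}X\le(1+2\varepsilon)X.$$
The maxima in line 6 are attained by distinct indices outside $F$. By Minkowski's inequality, the radii opened in that line have norm at most $(1+2\varepsilon)X+Y$. So the $p$-th powers of all radii sum to at most
$$(1+2\varepsilon)^p\big((2X)^p+(X+Y)^p\big)\le(1+2\varepsilon)^p\,\alpha_p^p\,(X^p+Y^p).$$
Since $X^p+Y^p=\|r\|_p^p$, the lemma follows. ∎

*Proof of Theorem 1.* By (1) and Lemmas 5 and 6, the ratio is at most $(1+\varepsilon)(1+2\varepsilon)\alpha_p$.

A branch takes time $n^{O(b)}$. Apart from the guesses of Section 1.2 and two uses of Lemma 1, it makes $O(k)$ guesses, each among $O(kb\log n)$ options. The inequality $z^m\le m!\,e^z$, with $z=b\ln n$ and $m=O(k)$, gives $(kb\log n)^{O(k)}\le k^{O(k)}n^{O(b)}$. The total time is therefore $(k/\varepsilon)^{O(k)}n^{O(b)}$. Rescaling $\varepsilon$ completes the proof. ∎

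## 3 Sum of Radii and Sum of Diameters

Now let $C_1^\star,\dots,C_k^\star$ attain $\mathsf{DIAM}$, so that $r_j$ bounds the *diameter* of $C_j^\star$. Let $c_j^\star$ be any point of $C_j^\star$, and assume that $1/\varepsilon$ is an integer. By Lemma 1 we may assume that we know points $a_i\in C_i^\star$ for $i\in L$. In this section, put
$$A=\{a_i:i\in L\},\qquad Z_i=B(a_i,r_i)\supseteq C_i^\star,\qquad E_i=B(a_i,(1+\varepsilon)r_i).$$

A set of points is *absorbable* if it can be assigned to the balls $E_i$, $i\in L$, with at most $U$ points per ball. A *relief family* is a family of balls centered in $P\setminus A$ whose uncovered points form an absorbable set. Its own balls carry no capacity constraint. We look for a cheap relief family with at most $|S|$ balls.

### 3.1 Algorithm Description

The algorithm maintains a set $\mathcal B$ of balls and a set $J\subseteq S$ of pending indices. To *buy* $B(x,R)$ is to add $B(x',2R)$ to $\mathcal B$, where $x'$ is the first point of $B(x,R)\setminus A$ in a fixed order. The added ball contains $B(x,R)$. Buying the same ball again has no effect.

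**Deep indices.** For $j\in S$, let $T_j=\{i\in L:Z_i\cap C_j^\star\ne\emptyset\}$. Call $j$ *deep* if $|T_j|\ge1/\varepsilon$ and $r_j<\varepsilon r_i$ for all $i\in T_j$. We cover deep clusters using the following lemma.

**Lemma 7.** *Given balls $B(z_v,\rho_v)$, $v\in V$, and an integer $w\ge1$, we can find in polynomial time a set $V'\subseteq V$ with $\rho(V')\le\rho(V)/w$ and the following property. If a point $x$ lies in at least $w$ of the balls of radius at least $\tau$, then some $v\in V'$ has $\rho_v\ge\tau$ and $d(x,z_v)\le3\rho_v$.*

**Probes.** Let $P'=P\setminus\bigcup\mathcal B$. For $T\subseteq L$, let $D_T=P'\setminus\bigcup_{i\in L\setminus T}Z_i$.

For $j\in J$ and $|T|<1/\varepsilon$, define the *probes* $x_1,x_2,\dots$ of $(j,T)$ greedily. The point $x_t$ maximizes $|B(x,r_j)\cap D_T|$ among the points $x\in P\setminus A$ at distance more than $4r_j/\varepsilon$ from $x_1,\dots,x_{t-1}$. We stop after $2k$ probes, or when no point is eligible. Let $Q$ be the set of all probes of all such pairs.

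**Regions.** The algorithm eventually guesses a point $z_j$ for each $j\in J$. A center $y$ is *admissible* for $j$ if $y\notin A$ and $d(y,z_j)\le4r_j/\varepsilon$.

Set $\rho_j=5r_j/\varepsilon$ for $j\in J$. For $i\in L$, set $z_i=a_i$ and $\rho_i=(1+\varepsilon)r_i$. The *region* of $v\in V:=L\cup J$ is $B(z_v,\rho_v)$. The region of $j\in J$ contains $B(y,r_j)$ for every admissible $y$.

Let $w=1/\varepsilon^2$. An index $j\in J$ is *crowded* if one of the following holds:

- (a) at least $w$ indices $v\in V$ satisfy $\rho_v\ge\rho_j$ and $d(z_j,z_v)\le3\rho_v$;
- (b) for some $R\ge\rho_j$, we have $\rho(\{v\in V:d(z_j,z_v)\le R\})>wR$.

Let $J^\circ$ be the set of indices in $J$ that are not crowded.

> **Algorithm 2.**
>
> 1. Set $\mathcal B=\emptyset$. Apply Lemma 7, with parameter $1/\varepsilon$, to the balls $B(a_i,2r_i)$, $i\in L$, obtaining $L'\subseteq L$.
> 2. Guess the deep indices. For each of them, guess $i\in L'$ and buy $B(a_i,7r_i)$. Let $J$ consist of the other small indices.
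> 3. Compute $Q$. Guess whether to proceed to line 4. If not, guess $l\in J$ and $q\in Q$, add $B(q,(1+\varepsilon)r_l)$ to $\mathcal B$, remove $l$ from $J$, and repeat this line.
> 4. Guess $z_j\in Q\cup A$ for each $j\in J$.
> 5. Buy balls that contain the regions of the crowded indices (Lemma 10).
> 6. Find admissible centers $y_j$ such that $\mathcal B\cup\{B(y_j,r_j):j\in J^\circ\}$ is a relief family (Lemma 12).
> 7. Convert this family into a solution (Lemma 8).

### 3.2 Analysis

*Proof of Lemma 7.* Scan the balls by non-increasing radius. Give each the least positive integer color not used by an earlier ball that meets it. Let $V'$ be the class of smallest total radius among the colors $1,\dots,w$.

The $w$ balls containing $x$ have distinct colors, so one of them, say $u$, has color at least $w$. If $u\in V'$, we are done. Otherwise its ball meets the ball of an earlier $v\in V'$. Then $\rho_v\ge\rho_u\ge\tau$ and $d(x,z_v)\le2\rho_u+\rho_v\le3\rho_v$. ∎

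**Lemma 8.** *A relief family with at most $|S|$ balls and total radius $R$ yields, in polynomial time, a solution of cost at most $(1+\varepsilon)r(L)+R$.*

*Proof.* The absorbable sets are the independent sets of a transversal matroid. The union of the large clusters is absorbable, so the rank is at least $n-U$. Hence the set of uncovered points extends to an absorbable set of size at least $n-U$.

At most $U$ points remain, and the relief family covers them. They can be assigned to its balls without exceeding any capacity. Keep only the largest of any concentric relief balls. Together with the $E_i$, this leaves at most $k$ balls with distinct centers, and a maximum flow finds the assignment. ∎

We follow a branch that satisfies two conditions.

- $\mathcal E_1$: Every deep cluster lies in the ball bought for it in line 2.
- $\mathcal E_2$: Line 3 chooses a pair with $d(q,C_l^\star)\le\varepsilon r_l$ as long as one exists, and then proceeds to line 4.

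To see that $\mathcal E_1$ can be met, let $j$ be deep. Then $c_j^\star\in B(a_i,2r_i)$ and $r_i\ge r_j$ for all $i\in T_j$. Lemma 7 gives $i\in L'$ with $r_i\ge r_j$ and $d(c_j^\star,a_i)\le6r_i$. So $C_j^\star\subseteq B(a_i,7r_i)$. This ball can be bought because $c_j^\star\notin A$.

Line 2 adds total radius at most $14r(L')\le14\varepsilon r(L)$. After line 3, the family $\mathcal B$ has at most $|S\setminus J|$ balls and covers $C_l^\star$ for every $l\in S\setminus J$.

The next proof adapts the exchange with dense balls used in [2, 10, 14].

**Lemma 9.** *For some guess in line 4, there are admissible centers $y_j$, $j\in J$, such that $\mathcal B\cup\{B(y_j,r_j):j\in J\}$ is a relief family.*

*Proof.* If some point of $Q\cup A$ is within $4r_j/\varepsilon$ of $c_j^\star$, take it as $z_j$ and set $y_j=c_j^\star$. Call the other indices of $J$ *displaced*.

Let $j$ be displaced. Every $i\in T_j$ has $r_j<\varepsilon r_i$, since otherwise $d(c_j^\star,a_i)\le r_j+r_i\le2r_j/\varepsilon$. As $j$ is not deep, it follows that $|T_j|<1/\varepsilon$.

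The point $c_j^\star$ stays eligible throughout the construction of the probes of $(j,T_j)$. Moreover $C_j^\star\cap P'\subseteq B(c_j^\star,r_j)\cap D_{T_j}$. So this pair has $2k$ probes, and each satisfies
$$|B(x_t,r_j)\cap D_{T_j}|\ge|C_j^\star\cap P'|.\tag{2}$$

Process the displaced indices by non-decreasing $r_j$. The *obstacles* for $j$ are the clusters $C_l^\star$ with $l\in J$, and the balls $B(y_l,r_l)$ of earlier displaced indices. There are fewer than $2k$ obstacles.

By $\mathcal E_2$, an obstacle $C_l^\star$ with $r_l\ge r_j/\varepsilon$ meets none of the balls $B(x_t,r_j)$. Every other obstacle has diameter at most $2r_j/\varepsilon$. It meets at most one of these balls, because the probes are more than $4r_j/\varepsilon\ge2r_j+2r_j/\varepsilon$ apart. Hence some $B(x_t,r_j)$ meets no obstacle. Set $y_j=z_j=x_t$ and $G_j=B(x_t,r_j)\cap D_{T_j}$.

The sets $G_j$ are pairwise disjoint. They contain no point of a small cluster, since they lie in $P'$ and avoid the obstacles. By the definition of $D_{T_j}$, each point of $G_j$ belongs to some $C_i^\star$ with $i\in T_j$.

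Start by assigning each large cluster $C_i^\star$ to $E_i$. For each displaced $j$, use (2) to choose an injection from $C_j^\star\cap P'$ into $G_j$. If $q$ is mapped to $q'\in C_i^\star$, assign $q$ to $E_i$ in place of $q'$. This is allowed, because $i\in T_j$ gives $d(q,a_i)\le r_j+r_i\le(1+\varepsilon)r_i$.

No load changes, and $q'$ is covered by $B(y_j,r_j)$. Every other unassigned point is covered by $\mathcal B$ or by the ball of an index that is not displaced. ∎

**Lemma 10.** *In polynomial time we can find balls of total radius at most $13\rho(V)/w$, at most one per crowded index, such that the region of each crowded index lies in one of them.*

*Proof.* For condition (a), apply Lemma 7 to the balls $B(z_v,3\rho_v)$. If $j$ satisfies (a), some $v\in V'$ has $\rho_v\ge\rho_j$ and $d(z_j,z_v)\le9\rho_v$. The region of $j$ then lies in $B(z_v,10\rho_v)$. These balls have total radius at most $10\rho(V)/w$.

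For each $j$ satisfying (b), pick a witness radius $R_j$. It suffices to test $\rho_j$ and the distances $d(z_j,z_v)$ that exceed it. Scan the balls $B(z_j,R_j)$ by non-increasing radius, keeping each one that is disjoint from those already kept. By (b), the kept radii sum to at most $\rho(V)/w$. The region of every such $j$ lies in $B(z_h,3R_h)$ for some kept $h$.

Finally, retain one containing ball for each crowded index. ∎

Each retained ball contains a point $y_j\notin A$ from Lemma 9, so it can be bought. It also contains $B(y_j,r_j)$ for the crowded indices it serves. Hence the centers sought in line 6 exist.

To find them, let $G$ be the graph on $L\cup J^\circ$ in which $u$ and $v$ are adjacent when $d(z_u,z_v)\le\rho_u+\rho_v$. We separate $G$ by spheres that cut few balls, an idea from [11]. The statement is related to the theorem that graphs of linear growth have bounded treewidth [5], but here growth is controlled only around $J^\circ$.

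**Lemma 11.** *Let $s=263w^2$. For every vertex set $W$, we can find in polynomial time a set $X$ of at most $s$ vertices such that each component of $G-X$ that meets $J^\circ$ contains at most $|W|/2$ vertices of $W$.*

*Proof.* Assume that $W$ and $J^\circ$ are nonempty. Say that $v$ *crosses* the sphere $(z,t)$ if $|d(z,z_v)-t|\le\rho_v$. A vertex that does not cross it is *inside* if $d(z,z_v)<t$, and *outside* otherwise. We use two facts.

- No edge joins an inside vertex to an outside vertex.
- For a vertex set $Y$, every interval of length $\ell$ contains a value $t$ such that at most $2\rho(Y)/\ell$ vertices of $Y$ cross $(z,t)$. This follows by averaging.

For $j\in J^\circ$, let $t_j$ be the least $t$ such that more than half of the vertices $v\in W$ have $d(z_j,z_v)\le t$. Choose $h\in J^\circ$ minimizing $R:=\max(t_h,\rho_h)$.

*First cut.* Delete all $v$ with $\rho_v\ge R$ and $d(z_h,z_v)\le3\rho_v$. Since $h$ fails (a), there are fewer than $w$ of them.

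A remaining vertex that crosses $(z_h,t)$ for some $t\in[R,2R]$ has $\rho_v<R$, and hence $d(z_h,z_v)\le3R$. Since $h$ fails (b), these vertices have total radius at most $3wR$. Choose $t\in[R,2R]$ crossed by at most $6w$ of them, and delete those.

As $t\ge t_h$, fewer than half of the vertices of $W$ are outside. Let $Y$ be the set of remaining inside vertices. Then $\rho(Y)\le2wR$, and $\rho_v<R$ for all $v\in Y$.

*Further cuts.* Suppose that a current component $K\subseteq Y$ has vertices $u,v$ with $d(z_u,z_v)\ge R$. Choose $t'\in[R/4,R/2]$ such that at most $16w$ vertices of $K$ cross $(z_u,t')$, and delete them.

Call the crossing and inside vertices of $K$ *retired*. The centers of the inside vertices are pairwise less than $R$ apart, so no vertex is retired twice.

Since $K$ is connected, each sphere $(z_u,\tau)$ with $0\le\tau\le R/4$ is crossed by a vertex of $K$. That vertex cannot be outside $(z_u,t')$, so it is retired. Thus each cut retires total radius at least $R/8$. There are at most $16w$ such cuts, and in all we delete at most $7w+256w^2\le s$ vertices.

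Finally, let a remaining component within $Y$ contain $j\in J^\circ$. Since $\rho_j<R$, the choice of $h$ gives $t_j\ge R$. All centers of the component are at distance less than $R$ from $z_j$. So the component contains at most half of $W$. ∎

**Lemma 12.** *If the centers sought in line 6 exist, they can be found in time $n^{O(s)}$.*

*Proof.* We build a tree of vertex sets by the recursion of Robertson and Seymour [15]. Write $N(K)$ for the set of neighbors of $K$ outside $K$.

The root is $L\cup J^\circ$. A node $K$ disjoint from $J^\circ$ is *terminal*. For any other node, take $X$ from Lemma 11 with $W=N(K)$, choose $j\in K\cap J^\circ$, and put $Y_K=(X\cap K)\cup\{j\}$. The children of $K$ are the components of $G[K\setminus Y_K]$. The tree has $O(k)$ nodes.

A child $K'$ satisfies $N(K')\subseteq N(K)\cup Y_K$. The set $K'\cup(N(K')\setminus X)$ lies in one component of $G-X$. So if $K'$ meets $J^\circ$, then $|N(K')|\le s+1+|N(K)|/2$. By induction, non-terminal nodes have $|N(K)|\le2s+2$ and $|N(K)\cup Y_K|\le3s+3$. Terminal nodes may be large, but they have at most $3s+3$ neighbors.

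Let $P_K$ be the set of points that are not covered by $\mathcal B$ and lie in the region of a vertex of $K$. The regions containing any one point form a clique of $G$. This has three consequences:

- points of $P_K$ can be served only by $K\cup N(K)$;
- the sets $P_{K'}$ of distinct children are disjoint;
- the *leftover* points of $P_K$, which belong to no child's set, can be served only by $N(K)\cup Y_K$.

A *state* of $K$ gives an admissible center to each index of $N(K)\cap J^\circ$, and an allowance in $\{0,\dots,U\}$ to each index of $N(K)\cap L$. There are $n^{O(s)}$ states.

A state is *feasible* if, for some admissible centers of $K\cap J^\circ$, the set $P_K$ can be assigned to the balls $B(y_j,r_j)$ and $E_i$ of $K\cup N(K)$. Here $E_i$ may take at most $U$ points if $i\in K$, and at most its allowance if $i\in N(K)$.

At a terminal node, feasibility is a flow problem. At any other node, enumerate the centers for $Y_K\cap J^\circ$. Each child then has a known set of feasible allowance vectors, which we pad with zeros to vectors on $(N(K)\cup Y_K)\cap L$. Flow computations give the corresponding set for the leftover points.

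Form the sumset of these sets one at a time, discarding vectors with an entry above $U$. The state is feasible exactly when, for some choice of centers, a resulting vector respects the allowances on $N(K)$. This takes time $n^{O(s)}$.

At the root, we check that every point not covered by $\mathcal B$ lies in the region of a vertex of $G$, and that the empty state is feasible. Backtracking recovers the centers. ∎

*Proof of Theorem 2.* On the branch described above, line 6 finds a relief family with at most one ball per small index. Its total radius has three parts:

- line 2 contributes at most $14\varepsilon r(L)$;
- lines 3 and 6 together contribute at most $(1+\varepsilon)r(S)$;
- line 5 contributes at most $26\rho(V)/w\le130\varepsilon\,r([k])$, since $\rho(V)\le5r([k])/\varepsilon$.

By Lemma 8 and (1), the solution costs at most $(1+145\varepsilon)(1+\varepsilon)\mathsf{DIAM}$.

We have $|Q|\le2k^2(k+1)^{1/\varepsilon}$, and Algorithm 2 makes $O(k)$ guesses. Including the initial guesses, there are $2^{O((k/\varepsilon)\log k)}n^{O(1)}$ branches. Each takes time $n^{O(s)}=n^{O(1/\varepsilon^4)}$. Rescaling $\varepsilon$ completes the proof. ∎

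## 4 Hardness of Approximation for Sum of Diameters

A standard product construction shows that the factor $2$ in Theorem 2 is optimal for diameters as well.

**Theorem 3.** *Approximating $\mathsf{DIAM}$ within any factor below $2$ is NP-hard, even for $k=3$.*

*Proof.* Let $H$ be a graph on $m\ge2$ vertices. Put $P=V(H)\times\mathbb Z_3$ and $U=m$. Distinct points $(u,a)$ and $(v,b)$ are at distance $2$ if $u=v$, or if $a=b$ and $uv\in E(H)$. All other distinct points are at distance $1$.

Every feasible partition has three parts of exactly $m$ points. A part has diameter $1$ exactly when it equals $\{(v,\chi(v)):v\in V(H)\}$ for a proper $3$-coloring $\chi$. If such a coloring exists, its three cyclic shifts partition $P$, and $\mathsf{DIAM}=3$. Otherwise every part has diameter $2$, and $\mathsf{DIAM}=6$. ∎
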